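\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm,a4wide,mathrsfs,dsfont}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathds{1}}
\newcommand{\SB}{S_{\mathrm{Bell}}}
\newcommand{\bPsi}{\boldsymbol\Psi_+}

\title{\LARGE \bf On the optimal preparation time of many Bell pairs\\ through two-qubit measurements and local feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two non-interacting registers of $n$ qubits each. A single pair of qubits is observed, through one or two continuous-time parity channels of strengths $M_k$ and efficiencies $\eta_k$. The only actuation is Hamiltonian feedback, of arbitrary finite amplitude, acting on each register separately. Starting from a pure product state, we show that the least mean time needed to reach $n$ Bell pairs with fidelity $1-1/n$ is
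\[
\frac{1-\max_k\eta_k}{2\sum_k\eta_kM_k}\,n\ln2+O(\ln n).
\]
The lower bound comes from an entropy inequality valid for all initial states. An explicit feedback attains that bound, up to $O(\ln n)$, for every known pure or Bell-diagonal initial state. With one perfect channel, the best mean fidelity at time $t$ from a pure product state tends to $1-e^{-M_1t}$ as $n\to\infty$, so that arbitrarily many pairs can be prepared in a fixed time. We prove that this last effect requires an amplitude exponential in $n$.
\end{abstract}

\section{Introduction}
Quantum networks and modular quantum computers consume Bell pairs in large numbers. When two nodes do not interact, such pairs can be created by a joint measurement of one qubit from each node. It is then natural to ask how fast a fixed two-qubit measurement device can fill two large memories with Bell pairs.

For continuous-time measurements this is a feedback control problem for a stochastic master equation; see~\cite{BG,MvH} and the survey~\cite{survey}. Liang, Amini and Mason~\cite{LAM} considered two qubits observed through the channels $\sigma_z\otimes\sigma_z$ and $\sigma_x\otimes\sigma_x$, with strengths $M_k$ and efficiencies $\eta_k$. They obtained exponential stabilization of a Bell state at a rate at least $\min_k\eta_kM_k$, and asymptotic stabilization with the first channel alone. A key step is the finiteness of the mean entrance time into a neighborhood of the target, which they derive by compactness, without an explicit estimate. They proposed multi-qubit entanglement generation as a further problem, and treated GHZ states in~\cite{LAMghz}, using measurements that involve all the qubits.

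Concerning optimal times, the closest results that we know are for a single pair. Hill and Ralph~\cite{HR} showed that local feedback speeds up the creation of entanglement by a parity measurement. Martin, Sayrafi and Whaley~\cite{MSW} found globally optimal protocols, for pure states and perfect detection. A trade-off between time and entanglement for master equations whose jump operators are sums of local terms is given in~\cite{PC}. Large memories have been studied when the resource is a Hamiltonian: the coupling $\sigma_z\otimes\sigma_z$ creates at most $1.9123\ldots$ ebits per unit time, however large the memories and however strong the local controls~\cite{Dur,CLVV}.

In this paper we keep the two-qubit channels of~\cite{LAM}, attach a memory to each qubit, and restrict the feedback to local Hamiltonians as in~\cite{HR,MSW}. We compute the optimal mean entrance time into the set of states having fidelity $1-1/n$ with $n$ Bell pairs. For a known pure or Bell-diagonal initial state $\rho_0$, it is
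\begin{equation}\label{eq:main}
\frac{S(\rho_0)+(1-\max_k\eta_k)\big(n\ln2-S(\rho_0^A)\big)}{2\sum_k\eta_kM_k}+O(\ln n),
\end{equation}
where $S$ is the von Neumann entropy and $\rho_0^A$ is the state of one node. For other initial states we prove that~\eqref{eq:main} is a lower bound. Unlike the rate in~\cite{LAM}, this quantity does not depend only on the products $\eta_kM_k$. From a pure product state it is linear in $n$ if all channels are imperfect, and at most logarithmic if one of them is perfect. With a single perfect channel, fidelity $1-\varepsilon$ is reached from any pure state in mean time $M_1^{-1}\ln(1/\varepsilon)$, for every $n$. The limit known for Hamiltonian couplings thus has no analogue for measurements. Our constructions use arbitrary Hamiltonians within each node, with amplitudes growing with $n$. For the single perfect channel we show that preparation in a fixed time needs exponential growth.

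Several ingredients are borrowed. That one photon spread over exponentially many time bins can carry many Bell pairs is known from heralded optical protocols~\cite{LMN,ZSB}. We reproduce this effect with a diffusive parity measurement. Since no reset is available here, the entropy left by an undetected emission must be removed through the measurement itself. For this we combine hashing~\cite{BDSW} with sequential decoding of orthogonal signals~\cite{Viterbi,PPV}. We also use entanglement concentration~\cite{BBPS}, and Lemma~\ref{lem:perfect} extends the deterministic protocols of~\cite{HR,MSW} to $n$ pairs. To our knowledge, formula~\eqref{eq:main}, the inequality behind it (Lemma~\ref{lem:gen}) and the dimension-free bounds of Section~\ref{SEC:1QC} are new.

The model is given in Section~\ref{SEC:SYS} and the tools in Section~\ref{SEC:PRE}. Section~\ref{SEC:2QC} contains the lower bound and the feedback attaining it. Section~\ref{SEC:1QC} treats the case of one perfect channel.

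\textit{Notations:} We write $\sigma_x,\sigma_y,\sigma_z$ for the Pauli matrices, $\id$ for the identity, and $\|\cdot\|$, $\|\cdot\|_1$ for the operator and trace norms. An \emph{involution} is a Hermitian unitary matrix. We set $S(\rho)=-\Tr(\rho\ln\rho)$ and $D(\rho\|\mu)=\Tr(\rho\ln\rho-\rho\ln\mu)$. The marginals of a bipartite state are $\rho^A$ and $\rho^B$. The letter $C$ denotes constants depending only on the $\eta_k$ and $M_k$, which may change from line to line.

\section{System description}\label{SEC:SYS}
Two nodes $A$ and $B$ hold $n\geq2$ qubits each. We put $d=2^n$ and let $\mathcal S$ be the set of density matrices on $\mathbb C^d\otimes\mathbb C^d$. The qubits form $n$ pairs, with one qubit in each node. The first pair is the \emph{probe} and the others are the \emph{memory}. The measurement operators are $L_1=\sqrt{M_1}L_z$ and $L_2=\sqrt{M_2}L_x$, where $L_z=\sigma_z\otimes\sigma_z$ and $L_x=\sigma_x\otimes\sigma_x$ act on the probe. The state and the records $Y_1,Y_2$ obey
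\begin{equation}\label{SME}
\begin{split}
d\rho_t&=-i[H_t,\rho_t]dt+\sum_{k=1}^2F_k(\rho_t)dt+\sum_{k=1}^2\sqrt{\eta_k}\,G_k(\rho_t)dW_k(t),\\
dY_k(t)&=2\sqrt{\eta_k}\,\Tr(L_k\rho_t)dt+dW_k(t),
\end{split}
\end{equation}
where $W_1,W_2$ are independent Wiener processes, $\eta_k\in(0,1]$, and
\[
F_k(\rho)=L_k\rho L_k-M_k\rho,\qquad G_k(\rho)=L_k\rho+\rho L_k-2\Tr(L_k\rho)\rho .
\]
We assume $M_1>0$ and $M_2\geq0$. The one-channel system corresponds to $M_2=0$, in which case we put $\eta_2=\eta_1$. Hadamard gates on the probe exchange the two channels, so we may suppose $\eta_1\geq\eta_2$. We set
\[
\eta:=\eta_1=\max_k\eta_k,\qquad \Gamma:=\eta_1M_1+\eta_2M_2 .
\]

\begin{definition}
A \emph{local feedback} of amplitude $U<\infty$ is a Hamiltonian $H_t=H^A_t\otimes\id+\id\otimes H^B_t$, where $H_t^A,H_t^B$ are progressively measurable functions of the records and $\|H^A_t\|,\|H^B_t\|\leq U$.
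\end{definition}

The feedback may depend on $\rho_0$. There is no free Hamiltonian coupling the nodes, and there is no other measurement, reset or supply of fresh qubits.

As usual~\cite{BG}, solutions are defined through the linear equation
\begin{equation}\label{LIN}
d\tilde\rho_t=-i[H_t,\tilde\rho_t]dt+\sum_kF_k(\tilde\rho_t)dt+\sum_k\sqrt{\eta_k}\,(L_k\tilde\rho_t+\tilde\rho_tL_k)dY_k(t),\qquad\tilde\rho_0=\rho_0,
\end{equation}
under the Wiener measure $\mathbb Q$ on the records. The physical law $\mathbb P$ has density $\Tr(\tilde\rho_t)$ with respect to $\mathbb Q$ up to time $t$, and $\rho_t=\tilde\rho_t/\Tr(\tilde\rho_t)$.

Let $\bPsi$ be the projector on $(|00\rangle+|11\rangle)/\sqrt2$. The target is $\bar{\boldsymbol\rho}=\bPsi^{\otimes n}$ and the fidelity is $X(\rho)=\Tr(\rho\bar{\boldsymbol\rho})$. Throughout, $\varepsilon\in(0,1/2]$, and we define
\[
\tau_\varepsilon:=\inf\{t\geq0\,|\,X(\rho_t)\geq1-\varepsilon\},\qquad T_\varepsilon(\rho_0):=\inf\E(\tau_\varepsilon),
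\]
the last infimum being over local feedbacks of all amplitudes. As in~\cite{LAM}, $\tau_\varepsilon$ is the entrance time into a Bures ball around the target. When $H_t=0$, the process $X(\rho_t)$ is a martingale. Hence, if the feedback is switched off at $\tau_\varepsilon$, the fidelity stays above $1-\sqrt\varepsilon$ forever with probability at least $1-\sqrt\varepsilon$.

\section{Preliminary stochastic tools}\label{SEC:PRE}
\paragraph{Entropies}
The \emph{Bell basis} consists of the $4^n$ tensor products of Bell states. Its elements are labelled by the eigenvalues of $\sigma_z\otimes\sigma_z$ and $\sigma_x\otimes\sigma_x$ on each pair. Let $\SB(\rho)$ be the Shannon entropy of the diagonal of $\rho$ in this basis. Fano's inequality and the standard continuity bound for the Shannon entropy give
\begin{equation}\label{eq:fano}
\SB(\rho)\leq\big(1+2n(1-X(\rho))\big)\ln2,\qquad|\SB(\rho)-\SB(\rho')|\leq\big(1+n\|\rho-\rho'\|_1\big)\ln2 .
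\end{equation}
The function governing the entrance time is
\[
R(\rho):=S(\rho)+(1-\eta)\big(n\ln2-S(\rho^A)\big).
\]

\begin{lemma}\label{lem:RS}
For all $\rho\in\mathcal S$, one has $S(\rho)\leq R(\rho)\leq\SB(\rho)$.
\end{lemma}
\begin{proof}
The first inequality is clear. Average $\rho$ over the group generated by the operators $\sigma_z\otimes\sigma_z$ and $\sigma_x\otimes\sigma_x$ of all pairs. The result is the Bell-diagonal part of $\rho$, which has entropy $\SB(\rho)$ and maximally mixed marginals. Both $S(\rho)$ and $S(\rho)-S(\rho^A)$ are concave and invariant under local unitaries~\cite{NC}. Thus $S(\rho)$ and $S(\rho)-S(\rho^A)+n\ln2$ are at most $\SB(\rho)$, and $R(\rho)$ is a convex combination of these two numbers.
\end{proof}

\paragraph{Infinitesimal generator and It\^o's formula}
We denote by $\mathscr L$ the generator of~\eqref{SME}, for the current value of the Hamiltonian. Suppose that a positive definite density matrix satisfies $d\mu=\alpha\,dt+\sum_k\beta_kdW_k$. By It\^o's formula, the drift of $S(\mu)$ is
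\begin{equation}\label{eq:ito}
-\Tr(\alpha\ln\mu)-\frac12\sum_k\sum_{i,j}\ell_{ij}|(\beta_k)_{ij}|^2,\qquad\ell_{ij}:=\frac{\ln p_i-\ln p_j}{p_i-p_j}>0 .
\end{equation}
Here the entries are taken in an eigenbasis of $\mu$, the $p_i$ are the eigenvalues, and $\ell_{ij}=1/p_i$ if $p_i=p_j$. The next lemma lets us use this formula for singular initial states.

\begin{lemma}\label{lem:dynkin}
Let $V$ be continuous on $\mathcal S$ and $\mathcal C^2$ on the positive definite states. Assume that $\mathscr LV\geq-c$ on these states, for all values taken by $H_t$. Then $\E(V(\rho_\tau))\geq V(\rho_0)-c\,\E(\tau)$ for all $\rho_0\in\mathcal S$ and all stopping times $\tau$ of finite mean.
\end{lemma}
\begin{proof}
As $V$ is bounded, it suffices to consider bounded $\tau$. Let $K_t$ be the invertible solution of
\[
dK=\big(-iH_t-\tfrac12(M_1+M_2)\big)K\,dt+\textstyle\sum_k\sqrt{\eta_k}L_kK\,dY_k,\qquad K_0=\id .
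\]
By~\eqref{LIN}, the matrix $K_t^{-1}\tilde\rho_t(K_t^*)^{-1}$ has derivative $\sum_k(1-\eta_k)K_t^{-1}L_k\tilde\rho_tL_k(K_t^*)^{-1}\geq0$. So $\rho_0>0$ implies $\rho_t>0$ for all $t$. In this case $V(\rho_t)+ct$ is a local submartingale, bounded on bounded time intervals, and the claim follows.

For general $\rho_0$, keep $H_t$ and $\tau$ fixed as functions of the records and start from $(1-\delta)\rho_0+\delta\id/d^2$. The solution $\tilde\rho^\delta$ of~\eqref{LIN} is affine in $\delta$. By dominated convergence we may let $\delta\to0$ in
$\E_{\mathbb Q}\big(\Tr(\tilde\rho^\delta_\tau)(V(\rho^\delta_\tau)+c\tau)\big)\geq V(\rho_0^\delta)$.
\end{proof}

\paragraph{Procedures}
We describe our feedbacks by means of two kinds of steps. A \emph{kick} is an instantaneous local unitary. A \emph{free evolution} has $H_t=0$, and lasts either for a prescribed time or until the increment of $Y_1$ reaches a prescribed modulus. During a free evolution, $Y_1$ is a Wiener process with drift $\pm2\sqrt{\eta M_1}$, the sign being random. By symmetry, the law of the duration does not depend on the state.

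A \emph{procedure} is a sequence of boundedly many steps. Each is chosen from a finite list, as a measurable function of the records of the earlier free evolutions. The \emph{mean output} is the expectation of the final state. It is linear in the input.

\begin{lemma}\label{lem:pulse}
Consider a procedure with at most $J$ kicks and let $h>0$. Each kick can be replaced by a pulse of length $h$ so as to obtain a local feedback of amplitude $\pi/h$. For every input, the mean output changes by at most $2(M_1+M_2)Jh$ in trace norm, and the change in the mean duration tends to zero with $h$.
\end{lemma}
\begin{proof}
Every unitary equals $e^{-ihH}$ for some Hermitian $H$ with $\|H\|\leq\pi/h$. Apply these Hamiltonians and ignore the records produced during the pulses. Since $\|F_k(\rho)\|_1\leq2M_k\|\rho\|_1$, Duhamel's formula shows that each replacement changes the joint state of the system and of the retained records by at most $2(M_1+M_2)h$. Later steps do not increase this error. In particular the law of the sequence of steps converges as $h\to0$, and so does the mean duration.
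\end{proof}

Suppose that the probe is in the state $\bPsi$, and let $O^A,O^B$ be involutions on the two halves of the memory. For $\sigma\in\{\sigma_x,\sigma_y\}$, consider the kick given on node $A$ by
\[
\id\otimes\tfrac12(\id+O^A)+\sigma\otimes\tfrac12(\id-O^A),
\]
and by the same formula on node $B$. Applying it before and after a free evolution amounts to conjugating the measurement operators. With $O=O^A\otimes O^B$, the pair $(L_z,L_x)$ becomes $(L_zO,L_xO)$ if $\sigma=\sigma_y$, and $(L_zO,L_x)$ if $\sigma=\sigma_x$. The probe remains in $\bPsi$, where $L_z=L_x=1$. We can therefore \emph{measure $O$ on the memory, either with both channels or with the first one only}.

\begin{lemma}\label{lem:binary}
Let $x>0$. Measure an involution $O$ with the first channel only, until the increment of $Y_1$ equals $\pm x/(2\sqrt{M_1})$. The unnormalized mean states associated with the two signs are
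\[
\mathcal I_\pm(\rho)=\tfrac12\big((1-r)\rho+rO\rho O\pm g(O\rho+\rho O)\big),\qquad 1-2r=\frac1{\cosh x},\quad 2g=\tanh(\sqrt\eta\,x).
\]
The duration $\theta$ satisfies $\E(\theta)=x\tanh(\sqrt\eta\,x)/(4\sqrt\eta M_1)\leq x^2/(4M_1)$, and $\E(\theta^2)\leq Cx^4$ if $x\leq1$.
\end{lemma}
\begin{proof}
Decompose $\tilde\rho$ along the eigenspaces of $O$. Equation~\eqref{LIN} multiplies the two diagonal blocks by $\exp(\pm2\sqrt{\eta M_1}\,Y_1(t)-2\eta M_1t)$ and the off-diagonal blocks by $e^{-2M_1t}$. Let $a=x/(2\sqrt{M_1})$. Under $\mathbb Q$ the exit sign is uniform and independent of $\theta$, and $\E_{\mathbb Q}(e^{-s\theta})=1/\cosh(a\sqrt{2s})$. This gives $\mathcal I_\pm$. The physical law of $\theta$ has density $\cosh(\sqrt\eta\,x)e^{-2\eta M_1\theta}$ with respect to its law under $\mathbb Q$. The moments follow by differentiating the Laplace transform.
\end{proof}

\section{System with one or two quantum channels}\label{SEC:2QC}
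\subsection{Lower bound on the entrance time}
The following lemma says that entanglement cannot be created without producing entropy in the proportion $1-\eta$, and that entropy is removed at rate at most $2\Gamma$.

\begin{lemma}\label{lem:gen}
For every local Hamiltonian and every $\rho>0$, one has $\mathscr LR(\rho)\geq-2\Gamma$.
\end{lemma}
\begin{proof}
A local Hamiltonian contributes neither to $\mathscr LS(\rho)$ nor to $\mathscr LS(\rho^A)$. Consider channel $k$ and write $L_k=\sqrt{M_k}\,O$, where $O=\sigma\otimes\sigma$ acts on the probe. Put $\hat O=O-\Tr(O\rho)\id$ and $D_k=D(O\rho O\|\rho)\geq0$. In an eigenbasis of $\rho$, using $\sum_i|O_{ij}|^2=1$, we have
\[
-\Tr(F_k(\rho)\ln\rho)=M_kD_k=\frac{M_k}2\sum_{i,j}\ell_{ij}(p_i-p_j)^2|\hat O_{ij}|^2,\qquad G_k(\rho)_{ij}=\sqrt{M_k}\,(p_i+p_j)\hat O_{ij}.
\]
By~\eqref{eq:ito}, the contribution of this channel to $\mathscr LS(\rho)$ is
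\[
(1-\eta_k)M_kD_k-2\eta_kM_k\sum_{i,j}\ell_{ij}p_ip_j|\hat O_{ij}|^2 .
\]
The logarithmic mean is at least the geometric mean, so $\ell_{ij}p_ip_j\leq\sqrt{p_ip_j}\leq(p_i+p_j)/2$. The last sum is thus at most $\Tr(\rho\hat O^2)\leq1$, and
\begin{equation}\label{eq:LS}
\mathscr LS(\rho)\geq\sum_k(1-\eta_k)M_kD_k-2\Gamma .
\end{equation}
The $A$-marginal of $O\rho O$ is $\sigma\rho^A\sigma$. Apply~\eqref{eq:ito} to $\rho^A$, drop the second-order term, and use the monotonicity of the relative entropy under partial trace~\cite{NC}. This yields
\[
\mathscr LS(\rho^A)\leq\sum_kM_kD(\sigma\rho^A\sigma\|\rho^A)\leq\sum_kM_kD_k .
\]
Hence $\mathscr LR\geq\sum_k(\eta-\eta_k)M_kD_k-2\Gamma\geq-2\Gamma$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\rho_0\in\mathcal S$,
\[
T_\varepsilon(\rho_0)\geq\frac{R(\rho_0)-(1+2n\varepsilon)\ln2}{2\Gamma}.
\]
\end{theorem}
\begin{proof}
Take a local feedback with $\E(\tau_\varepsilon)<\infty$. By Lemma~\ref{lem:RS} and~\eqref{eq:fano}, $R(\rho_{\tau_\varepsilon})\leq(1+2n\varepsilon)\ln2$. Now apply Lemma~\ref{lem:dynkin} with $V=R$ and $c=2\Gamma$.
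\end{proof}

\subsection{A feedback attaining the bound}
We first show that entropy can be removed at the full rate $2\Gamma$. Let $(\Pi_z)_{z\in\mathbb F_2^j}$ be orthogonal projectors on the memory, possibly zero, with sum $\id$. We call the family \emph{accessible} if each $O_v=\sum_z(-1)^{v\cdot z}\Pi_z$, $v\in\mathbb F_2^j$, is a tensor product of an involution on $A$ and an involution on $B$. The Bell basis of the memory is accessible. So is any family acting on node $A$ only.

\begin{lemma}\label{lem:decode}
Let $\delta\in(0,1/2)$.
\begin{enumerate}
\item[(i)] Suppose that the probe is in $\bPsi$. Let $(\Pi_z)$ be accessible and let $q$ be a probability vector on $\mathbb F_2^j$. There is a procedure, of duration at most $C(j+\ln(1/\delta))$, which returns a guess $\hat z$. On inputs supported in $\Pi_z$, one has $\hat z=z$ with probability at least $1-\delta$, and the mean duration is at most $\big(\ln(1/q_z)+\ln(4/\delta)+4\big)/(2\Gamma)$.
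\item[(ii)] There is a procedure, of duration at most $C\ln(1/\delta)$, which guesses the Bell label of the probe, with error probability at most $\delta$ for each label.
\end{enumerate}
In both cases, on a general input $\rho$ the records are distributed as if the label $z$ were drawn with probability $\Tr(\rho\Pi_z)$. Moreover, the joint state of the guess and the system is within $3\sqrt\delta$, in trace norm, of the one given by the projective measurement of the label.
\end{lemma}
\begin{proof}
(i) A \emph{round} consists in measuring each $O_v$ with both channels for a time $2^{-j}/\Gamma$, so it lasts $1/\Gamma$. Let $\Delta_v$ be the corresponding increment of $\Gamma^{-1/2}\sum_k\sqrt{\eta_kM_k}\,Y_k$. Given the label $z$, the $\Delta_v$ are independent Gaussian variables with mean $(-1)^{v\cdot z}2^{1-j}/\sqrt\Gamma$ and variance $2^{-j}/\Gamma$. Give each $y\in\mathbb F_2^j$ the score
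\[
\xi(y)=2\sqrt\Gamma\sum_v(-1)^{v\cdot y}\Delta_v-2 .
\]
It is Gaussian with variance $4$. Its mean is $2$ if $y=z$ and $-2$ otherwise. Put
\[
b_y=\ln(4/\delta)+\min\{\ln(1/q_y),\,j\ln2\},\qquad J=\lceil8\ln(2^{j+2}/\delta)\rceil .
\]
Repeat rounds until the accumulated score of some $y$ exceeds $b_y$, and return such a $y$. If this has not happened after $J$ rounds, return any label.

For $y\neq z$ we have $\E(e^{\xi(y)})=1$. By the maximal inequality for positive martingales, a wrong label ever exceeds its threshold with probability at most $\sum_ye^{-b_y}\leq\delta/2$. Since $b_z\leq J$, the score of $z$ after $J$ rounds is at most $b_z$ with probability at most $e^{-J/8}\leq\delta/2$. This bounds the error. Lorden's inequality~\cite{Lorden} states that a random walk with i.i.d.\ steps $\xi$ of positive mean overshoots any positive level by at most $\E(\xi^2)/\E(\xi)$ on average. For $\xi(z)$ this ratio is $4$. By Wald's identity, the mean number of rounds is at most $(b_z+4)/2$.

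(ii) Evolve freely for a time $s$ and read the sign of the increment of $Y_1$. It gives the value of $L_z$ with error probability at most $e^{-2\eta M_1s}$. Doing the same between two Hadamard kicks on the probe gives the value of $L_x$. Take $s=\ln(2/\delta)/(2\eta M_1)$.

In both cases~\eqref{LIN} multiplies each block $\Pi_z\rho\Pi_{z'}$ by a scalar, which gives the claim on the records. It also shows that the procedure has an isometric dilation $\sum_z\Pi_z\otimes\chi_z$, where the $\chi_z$ are unit vectors of the guess register and an environment. Project $\chi_z$ on $\{\hat z=z\}$ and normalize. This moves the isometry by at most $\sqrt{2\delta}$ in norm and turns it into a dilation of the projective measurement. The outputs thus differ by at most $2\sqrt{2\delta}\leq3\sqrt\delta$.
\end{proof}

\begin{lemma}\label{lem:finish}
If a procedure of mean duration $t_0$ takes $\rho_0$ to the mean output $\rho'$, then
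\[
T_\varepsilon(\rho_0)\leq t_0+\frac{\SB(\rho')}{2\Gamma}+C\ln(n/\varepsilon).
\]
\end{lemma}
\begin{proof}
Let $\delta=\varepsilon^2/(4n)$ and define a \emph{run} as follows. Guess the label of the probe, and apply the Pauli kick that sends the guessed state to $\bPsi$. Then guess the Bell label of the memory by Lemma~\ref{lem:decode}(i), taking for $q$ its distribution in $\rho'$, and correct it by a Pauli kick as well.

All the measured operators are diagonal in the Bell basis, and the corrections permute this basis. The labels can therefore be treated as classical variables. On every input, a run lasts at most $t_1=C(n+\ln(1/\delta))$, and its mean output has fidelity at least $1-2\delta$. On the input $\rho'$, its mean duration is at most
\[
\SB(\rho')/(2\Gamma)+C\ln(1/\delta)+\delta t_1,
\]
where the last term accounts for a wrong guess on the probe.

Apply the given procedure and then repeat runs indefinitely, using the pulses of Lemma~\ref{lem:pulse}. For small $h$, the mean of $1-X$ after a run is at most $\varepsilon^2/n$, whatever the state before it. By Markov's inequality, each run ends with $X<1-\varepsilon$ with conditional probability at most $\varepsilon/n$. As $h\to0$, the runs after the first contribute at most $2t_1\varepsilon/n\leq C$ to $\E(\tau_\varepsilon)$.
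\end{proof}

A pure product state has $\SB\geq n\ln2$, so Lemma~\ref{lem:finish} alone misses the factor $1-\eta$. The next construction supplies it in logarithmic time.

\begin{lemma}\label{lem:spread}
Suppose that the probe is in $\bPsi$ and that $m$ memory pairs are each in the state $|00\rangle$. There is a procedure, of mean duration at most $(4\ln n)/M_1$, which leaves the other pairs unchanged and whose mean output $\rho^{(m)}$ on these $m$ pairs satisfies
\[
\SB(\rho^{(m)})\leq(1-\eta)\,m\ln2+C\ln n .
\]
\end{lemma}
\begin{proof}
Let $N=2^m$ and $e_s=|s\rangle\otimes|s\rangle$ for $0\leq s<N$, so that the input is $e_0$. If $N\leq n^4$ we do nothing, since then $\SB=\ln N\leq4\ln n$. Otherwise, put $r=(2\ln n)/(N-1)\leq1/4$, and let $x$ and $g$ be as in Lemma~\ref{lem:binary}. From $\cosh x\leq1+4r$ we get $x^2\leq8r$.

For $s=1,\dots,N-1$ in turn, apply Lemma~\ref{lem:binary} to $O=P_s\otimes P_s$, where $P_s$ exchanges $|0\rangle$ and $|s\rangle$ and fixes the other basis vectors. If the outcome is negative, apply the kick $\id-2|s\rangle\langle s|$ on node $A$. The total mean duration is at most $2(N-1)r/M_1=(4\ln n)/M_1$.

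\emph{The mean output.} The state stays in the span of the $e_s$, where $O$ exchanges $e_0$ and $e_s$. Before step $s$, the rows and columns of index at least $s$ of the mean state $\rho$ vanish. Summing over the two outcomes, the mean state $\rho^+$ after step $s$ is given, for $1\leq i,j<s$, by
\begin{gather*}
\rho^+_{00}=(1-r)\rho_{00},\qquad\rho^+_{s0}=g\rho_{00},\qquad\rho^+_{ss}=r\rho_{00},\\
\rho^+_{i0}=(1-r)\rho_{i0},\qquad\rho^+_{is}=g\rho_{i0},\qquad\rho^+_{ij}=\rho_{ij}.
\end{gather*}
By induction, after step $s$ we have $\rho_{00}=(1-r)^s$ and $\rho_{i0}=g(1-r)^{s-1}$ for $1\leq i\leq s$. Put $c_s=r(1-r)^{s-1}$ for $1\leq s<N$, and $c_N=0$. The final state has $\rho_{ss}=c_s$ and $\rho_{is}=\kappa c_s$ for $1\leq i<s$, where, by concavity of $\tanh$,
\[
\kappa:=\frac{g^2}{r(1-r)}=\frac{\tanh^2(\sqrt\eta\,x)}{\tanh^2x}\in[\eta,1].
\]
With $f_k=e_1+\dots+e_k$, this means that
\begin{equation}\label{eq:dec}
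\rho^{(m)}=\kappa\sum_{k=1}^{N-1}(c_k-c_{k+1})f_kf_k^*+(1-\kappa)\sum_{s=1}^{N-1}c_se_se_s^*+E,
\end{equation}
where $E$ consists of the row and column of index $0$. Since $\rho^{(m)}_{00}\leq n^{-2}$, positivity gives $\|\rho^{(m)}e_0\|\leq1/n$, and so $\|E\|_1\leq3/n$.

\emph{Its entropy.} For $0\leq j\leq m$, let $Q_j$ be the projector on the vectors $\sum_sa_se_s$ such that $a_s$ depends only on the $j$ leading binary digits of $s$. These subspaces increase with $j$. The range of $Q_j$ is spanned by $2^j$ of the Bell basis vectors $N^{-1/2}\sum_s(-1)^{z\cdot s}e_s$. The coordinates of $f_k$ are constant on all but at most two of the dyadic intervals of length $N2^{-j}$, whence $\|(\id-Q_j)f_k\|^2\leq2N2^{-j}$. The numbers $c_k-c_{k+1}$ are nonnegative with sum $r$, and $Nr\leq4\ln n$. So~\eqref{eq:dec} gives
\[
\Tr\big(\rho^{(m)}(\id-Q_j)\big)\leq 2^{3-j}\ln n+(1-\eta)+3/n .
\]
Draw a Bell basis vector according to the diagonal of $\rho^{(m)}$, and let $\Lambda$ be the least $j$ such that it lies in the range of $Q_j$. Summing over $j<m$, we obtain $\E(\Lambda)\leq(1-\eta)m+16\ln n+3$. Given $\Lambda$, there are at most $2^\Lambda$ possible vectors. Therefore $\SB(\rho^{(m)})\leq\ln(m+1)+\E(\Lambda)\ln2$.
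\end{proof}

Combining these lemmas gives the converse of Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:upper}
If $\rho_0$ is pure or diagonal in the Bell basis, then
\[
T_\varepsilon(\rho_0)\leq\frac{R(\rho_0)}{2\Gamma}+C\ln(n/\varepsilon).
\]
In particular, $|T_{1/n}(\rho_0)-R(\rho_0)/(2\Gamma)|\leq C\ln n$ for all such states.
\end{theorem}
\begin{proof}
The second claim follows from the first and Theorem~\ref{thm:lower}. If $\rho_0$ is Bell-diagonal, then $R(\rho_0)=\SB(\rho_0)$ and Lemma~\ref{lem:finish} applies with the empty procedure. Let $\rho_0$ be pure. We describe a procedure in three stages, at first with exact projective measurements.

First, measure the Bell label of the probe and correct it to $\bPsi$. The memory is left in a pure state, which depends on the outcome. Let $(p_i)$ be the spectrum of its $A$-marginal. Discarding the probe qubit lowers $S(\rho_0^A)$ by at most $\ln2$, and conditioning on four outcomes lowers the mean entropy by at most $\ln4$. The entropy of $(p_i)$ is thus at least $S(\rho_0^A)-3\ln2$ on average.

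Second, partition the eigenvectors of this marginal. Those with $p_i\leq4^{-n}$ form one exceptional group, of weight at most $2^{-n}$, for which we set $k=0$. The others fall into $O(n^3)$ classes, in each of which the ratios of the $p_i$ are at most $1+n^{-2}$. Split each class into at most $n$ groups whose sizes are powers of two, and let $2^k$ denote the size of a group. Measure the group on node $A$. There are $O(n^4)$ groups, so the chain rule for the entropy gives
\[
\E(k)\ln2\geq S(\rho_0^A)-C\ln n .
\]
Outside the exceptional group, the resulting state has fidelity at least $(1+n^{-2})^{-1}$ with a maximally entangled state of Schmidt rank $2^k$. A kick brings it within $2/n$, in trace norm, of $k$ pairs $\bPsi$ followed by $m=n-1-k$ pairs $|00\rangle$.

Third, apply the procedure of Lemma~\ref{lem:spread} to the last $m$ pairs.

Now implement the two projective measurements by Lemma~\ref{lem:decode}, with $\delta=n^{-2}$ and $j=O(\ln n)$. The whole procedure has mean duration at most $C\ln n$. Its mean output $\rho'$ is within $C/n$ of the mixture over $m$ of the states $\bPsi^{\otimes(n-m)}\otimes\rho^{(m)}$, with the weights given by the exact measurements. As $m$ takes at most $n$ values, \eqref{eq:fano} and Lemma~\ref{lem:spread} yield
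\[
\SB(\rho')\leq(1-\eta)\E(m)\ln2+C\ln n\leq R(\rho_0)+C\ln n .
\]
Lemma~\ref{lem:finish} concludes the proof.
\end{proof}

We single out the product states and the worst initial state.

\begin{proposition}\label{prop:cases}
If $\rho_0$ is the product of a pure state of $A$ and a pure state of $B$, then
\[
T_{1/n}(\rho_0)=\frac{(1-\eta)\,n\ln2}{2\Gamma}+O(\ln n),\qquad\text{whereas}\qquad\sup_{\rho\in\mathcal S}T_{1/n}(\rho)=\frac{n\ln2}{\Gamma}+O(\ln n).
\]
\end{proposition}
\begin{proof}
The first formula is a case of Theorem~\ref{thm:upper}. For the second, use Lemma~\ref{lem:finish} with $\SB\leq2n\ln2$, and Theorem~\ref{thm:lower} for the maximally mixed state.
\end{proof}

\begin{remark}
The control Hamiltonians in~\cite{LAM} couple the two qubits. If arbitrary Hamiltonians on both nodes together are allowed, the optimal mean of $\tau_{1/n}$ is $S(\rho_0)/(2\Gamma)+O(\ln n)$ for every $\rho_0$. Indeed, \eqref{eq:LS} holds for any Hamiltonian, so Theorem~\ref{thm:lower} holds with $S$ in place of $R$. Conversely, one global kick makes $\rho_0$ Bell-diagonal, and Lemma~\ref{lem:finish} applies. The second term of $R$ is thus the cost of locality.
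\end{remark}

\section{System with one perfect quantum channel}\label{SEC:1QC}
In this section $M_2=0$, $\eta=1$ and $M:=M_1$. Pure states remain pure and have $R=0$. We show that, at fixed fidelity, the logarithmic term of Theorem~\ref{thm:upper} can be removed too, and we find the exact limit of the best fidelity at a given time.

\begin{lemma}\label{lem:perfect}
Let $\rho_0$ be pure and $\lambda\in(0,1)$. There is a procedure whose final state is a deterministic pure state of fidelity at least $1-\lambda$. It consists of $O(d)$ kicks and of $d-1$ measurements as in Lemma~\ref{lem:binary}, with $\cosh x=\lambda^{-2/d}$. Its mean duration is at most $M^{-1}\ln(1/\lambda)$.
\end{lemma}
\begin{proof}
Every traceless involution of $\mathbb C^d$ is unitarily equivalent to $\sigma_z\otimes\id$. Between two kicks we can therefore measure any product $O=P\otimes Q^{\mathsf T}$ of traceless involutions on the full nodes, with no assumption on the probe. Since $\eta=1$, we have $g^2=r(1-r)$, and $\mathcal I_\pm$ is the conjugation by $(\sqrt{1-r}\,\id\pm\sqrt r\,O)/\sqrt2$.

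Identify a state vector with a $d\times d$ matrix $\psi$, so that $\rho^A=\psi\psi^*$ and $O$ acts by $\psi\mapsto P\psi Q$. After a kick, $\psi=\mathrm{diag}(\sqrt{p_s})_{s\in\mathbb F_2^n}$. Given $v\in\mathbb F_2^n\setminus\{0\}$, choose $w$ with $v\cdot w=1$. Let $P=\sigma_x^v$ and $Q=i\sigma_x^v\sigma_z^w$, where $\sigma^v=\bigotimes_j\sigma^{v_j}$. These are anticommuting traceless involutions. Moreover $\psi Q\psi=EQ$, where $E=\mathrm{diag}(\sqrt{p_sp_{s+v}})$ commutes with $P$. For $\psi_\pm=\sqrt{1-r}\,\psi\pm\sqrt r\,P\psi Q$, the cross terms in $\psi_\pm\psi_\pm^*$ are proportional to $E(QP+PQ)=0$, so
\[
\psi_\pm\psi_\pm^*=(1-r)\psi^2+rP\psi^2P .
\]
By polar decomposition, a kick on node $B$ restores the diagonal form. For both outcomes, $p_s$ is replaced by $(1-r)p_s+rp_{s+v}$.

Do this once for each $v\neq0$. Each nonconstant Fourier coefficient of $p$ on $\mathbb F_2^n$ is multiplied by $(1-2r)^{d/2}=\lambda$. The final weights are $p'_s=\lambda p_s+(1-\lambda)/d$, and the fidelity is $(\sum_s\sqrt{p'_s})^2/d\geq1-\lambda$. Finally, $x\tanh x\leq2\ln\cosh x$ by concavity of $\tanh$. The mean duration is thus at most $d\ln(\cosh x)/(2M)=M^{-1}\ln(1/\lambda)$.
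\end{proof}

Let $f_n(t,U)$ be the supremum of $\E(X(\rho_t))$ over local feedbacks of amplitude $U$, for a given initial state that is a product of pure states of $A$ and $B$. The bounds below are uniform in this state.

\begin{theorem}\label{thm:perfect}
Assume $M_2=0$ and $\eta=1$.
\begin{enumerate}
\item[(i)] For every $n$ and every pure $\rho_0$, one has $T_\varepsilon(\rho_0)\leq M^{-1}\ln(1/\varepsilon)$.
\item[(ii)] For all $n$, $t$ and $U$, one has $f_n(t,U)\leq1-e^{-Mt}+3\cdot2^{-n/2}$.
\item[(iii)] If $U_n/2^n\to\infty$, then $f_n(t,U_n)\to1-e^{-Mt}$ for every $t>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take $\lambda<\varepsilon$ and implement Lemma~\ref{lem:perfect} with pulses of length $h$. As $h\to0$, the mean output tends to a pure state of fidelity greater than $1-\varepsilon$. The final state then tends to this pure state in probability. On the event that $\tau_\varepsilon$ has not occurred, repeat the runs from the proof of Lemma~\ref{lem:finish}, which reach fidelity $1-\varepsilon$ in a mean time bounded uniformly in the state. Let $h\to0$ and then $\lambda\to\varepsilon$.

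(ii) Let $a_0$ be the initial vector of node $A$, let $\dot a_t=-iH^A_ta_t$, and put $q_t=a_t^*\rho^A_ta_t$. With $Z=\sigma_z\otimes\id$ on node $A$, the drift of $q_t$ is
\[
M(a_t^*Z\rho_t^AZa_t-q_t)\geq-Mq_t .
\]
Hence $\E(q_t)\geq e^{-Mt}$. The projector $a_ta_t^*\otimes\id$ has expectation $1/d$ in the target and $q_t$ in the pure state $\rho_t$. Splitting their scalar product along this projector gives $\sqrt{X(\rho_t)}\leq d^{-1/2}+\sqrt{1-q_t}$. So $X(\rho_t)\leq1-q_t+3d^{-1/2}$.

(iii) Fix $0<t'<t$ and use Lemma~\ref{lem:perfect} with $\lambda=e^{-Mt'}$, so that $x^2=O(1/d)$. The durations of the free evolutions are independent, because their conditional laws do not depend on the state. Their sum has mean at most $t'$ and variance $O(1/d)$. With $h=\pi/U_n$, the pulses add a time $O(d/U_n)$ and an error $O(d/U_n)$. The procedure thus ends before time $t$ with probability tending to one, and its mean fidelity is at least $1-\lambda-o(1)$. Afterwards take $H_t=0$, so that $X(\rho_t)$ is a martingale. This gives $\liminf_nf_n(t,U_n)\geq1-e^{-Mt'}$. Let $t'\to t$ and use (ii).
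\end{proof}

It remains to see that the amplitude must be large. We use the small incremental mixing theorem of Van Acoleyen, Mari\"en and Verstraete~\cite[Eq.~(15)]{VMV}: if $\mu$ is a density matrix, $0\leq\nu\leq\mu$, $\Tr(\nu)=\delta\leq e^{-2}$, and $K$ is Hermitian, then
\begin{equation}\label{eq:sim}
|\Tr(K[\nu,\ln\mu])|\leq9\|K\|\,\delta\ln(1/\delta).
\end{equation}

\begin{proposition}\label{prop:amp}
Assume $M_2=0$ and $\eta=1$. If $\limsup_n n^{-1}\log_2U_n\leq\alpha$ with $\alpha\geq0$, then
\[
\limsup_{n\to\infty}f_n(t,U_n)\leq\alpha Mt .
\]
In particular, the fidelity at any fixed time tends to zero for subexponential amplitudes. If $\alpha<1$, the conclusion of Theorem~\ref{thm:perfect}(iii) fails for all small $t>0$.
\end{proposition}
\begin{proof}
Let $0<\delta\leq e^{-2}$, $\nu=\delta Z\rho^AZ$ and $\mu=(1-\delta)\rho^A+\nu$. Then $S(\rho^A)\leq S(\mu)\leq S(\rho^A)+\ln2$. The drift of $\mu$ is
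\[
M(Z\mu Z-\mu)-i[H^A,\mu]-i[ZH^AZ-H^A,\nu].
\]
Since $Z\mu Z\leq\mu/\delta$, operator monotonicity of the logarithm gives $D(Z\mu Z\|\mu)\leq\ln(1/\delta)$. By~\eqref{eq:ito} and~\eqref{eq:sim}, $\mathscr LS(\mu)\leq(M+18U_n\delta)\ln(1/\delta)$ for $\rho>0$. Lemma~\ref{lem:dynkin}, with $V=-S(\mu)$, yields
\begin{equation}\label{eq:growth}
\E(S(\rho^A_t))\leq\ln2+t(M+18U_n\delta)\ln(1/\delta).
\end{equation}
For a pure state $\rho$, let $\omega$ be its diagonal part in a product Schmidt basis. Then $D(\rho\|\omega)=S(\rho^A)$, and $X(\omega)\leq1/d$ because $\omega$ is separable. Monotonicity of the relative entropy under the measurement $\{\bar{\boldsymbol\rho},\id-\bar{\boldsymbol\rho}\}$ gives $S(\rho^A)\geq(nX(\rho)-1)\ln2$. Insert this in~\eqref{eq:growth} with $\delta=2^{-\beta n}$ and $\beta>\alpha$. Let $n\to\infty$ and then $\beta\to\alpha$.
\end{proof}

\section{Conclusion and future works}
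We have determined, up to $O(\ln n)$, the mean time in which the two-qubit channels of~\cite{LAM} and local feedback of unrestricted amplitude can produce $n$ Bell pairs with fidelity $1-1/n$. This was done for pure initial states, for Bell-diagonal ones, and in the worst case. Removing one nat of entropy costs a time $1/(2\Gamma)$, and creating one nat of entanglement costs $(1-\eta)/(2\Gamma)$. With one perfect channel and a pure initial state, any number of pairs can be prepared to a given fidelity in bounded time, at the price of an exponential amplitude.

Two questions remain open. We do not know whether Theorem~\ref{thm:lower} is sharp for general mixed states. Nor do we know the optimal time at a fixed amplitude, or when each node is restricted to two-body Hamiltonians.

\end{document}
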